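\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\reg}{reg}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jap}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title{Sharp Rates and Large-Data Convergence of\\ Mean-Field Stein Variational Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
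We consider the mean-field flow of Stein Variational Gradient Descent on the torus, with the Riesz kernel of order $s>1$. Chizat, Colombo, Colombo and Fern\'andez-Real proved that the relative entropy decays like $t^{-\gamma/(s-1)}$ if the initial density is in $H^\gamma$, the potential is in $H^{\gamma+s}$, and the initial entropy is small. We remove the smallness assumption on the circle for $1<s\le2$: the same rate holds from every positive initial density in $H^\gamma$, $\gamma\ge1$, for every potential in $H^\gamma\cap H^3$. Positivity cannot be dropped. In higher dimension we obtain the rate for large data when $s$ is close to $1$, depending on the data. For all dimensions and all $s>1$, we prove the local theorem for potentials that are only in $H^\gamma\cap H^1$. Finally, in all these settings, we show that the decay exponent is exactly the one conjectured by those authors whenever the initial density and the potential have different Sobolev regularity.
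\end{abstract}

\section{Introduction}
Stein Variational Gradient Descent (SVGD)~\cite{LW} approximates a probability measure $\pi\propto e^{-V}$ by moving particles along a vector field built from $\nabla V$ and a positive definite kernel. With infinitely many particles and vanishing step size, it becomes a nonlocal continuity equation for a density $\rho_t$, along which the relative entropy $\cH(\rho_t|\pi)$ decreases~\cite{Liu,LLN}. We study the speed of this decrease on the torus $\T^d$, for the Riesz kernel with Fourier coefficients $|k|^{-2s}$.

\paragraph{What is known: rates near a smoother target}
For $s=1$ the entropy decays exponentially from any bounded datum~\cite[Theorem~2.5]{CCCF}; see~\cite{CSW} for the earlier Euclidean result. For $s>1$ the dissipation controls only a negative Sobolev norm of $\rho_t-\pi$. Chizat, Colombo, Colombo and Fern\'andez-Real~\cite[Theorem~2.2]{CCCF} nevertheless proved that
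\begin{equation}\label{eq:intro}
\cH(\rho_t|\pi)\lesssim t^{-\gamma/(s-1)},
\end{equation}
provided that $\gamma>\max\{d/2,s-1\}$, $\rho_0\in H^\gamma$, $V\in H^{\gamma+s}$, and $\cH(\rho_0|\pi)$ is small in terms of these norms.

\paragraph{What is not known: large data and the true exponent}
In sampling one can rarely start near the target, and the passage from local to global is the first open problem listed in~\cite{CCCF}. The $s$ additional derivatives asked of $V$ also matter, since they lower the exponent available for a given target. According to~\cite[Remark~2.4]{CCCF}, $V\in H^{\gamma+\eps}$ suffices when $\gamma$ and $s$ are integers. The same remark conjectures that the sharp exponent is $\gamma^*/(s-1)$, where $\gamma^*=\sup\{\gamma:\rho_0,V\in H^\gamma\}$. This leads to the question:
\begin{center}
\emph{Does \eqref{eq:intro} hold far from equilibrium, and what is the exact exponent?}
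\end{center}

\paragraph{Main results}
Theorem~\ref{thm:global} proves \eqref{eq:intro} with no smallness assumption for $d=1$ and $1<s\le2$, from any positive initial density. For $d\ge2$ it gives the same conclusion when $s-1$ is below a threshold depending on the data. A single zero of the initial density limits the rate, however smooth the data are (Proposition~\ref{prop:vacuum}).

Theorem~\ref{thm:local} holds for all $d$ and $s$. It gives the local rate for $V\in H^\gamma\cap H^1$, with real exponents and no loss of derivatives, and it extends to a range of $\gamma\le s-1$. Theorem~\ref{thm:exact} gives the matching lower bound. It confirms the conjectured exponent for every trajectory covered by the first two theorems, as long as $\rho_0$ and $V$ have different regularity. This includes the uniform initialization.

\paragraph{Related work}
Weak convergence of the flow and its geometry are studied in~\cite{LLN,Korba,DNS}. For the uniform target the equation is also the Wasserstein gradient flow of a kernel mean discrepancy, for which local rates with any $\gamma>d/2$ are proved in~\cite[Theorem~1.4]{KMD}. In that special case, Lin and Rigollet~\cite{LR} obtain a global $o(1/t)$ bound on the interaction energy of $C^2$ kernels. For Riesz kernels they also construct particular small solutions with two-sided polynomial decay, using dyadic estimates. Our lower bound applies to general targets and to prescribed data. Global rates are known for modified dynamics, with Langevin noise~\cite{BK} or, in weak metrics, with target-adapted kernels~\cite{TdH}. We know of no earlier proof of \eqref{eq:intro} for general large data with $s>1$.

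\paragraph{Organization}
Section~\ref{sec:results} contains the statements and the main ideas, and Section~\ref{sec:proof} the proofs. Section~\ref{sec:conclusion} lists what remains open. The technical lemmas and Proposition~\ref{prop:vacuum} are proved in the appendices.

\section{Setting and main results}\label{sec:results}
\subsection{Setting}
Let $\T^d=\mathbb R^d/\mathbb Z^d$. Frequencies $k$ are the vectors for which $e^{ik\cdot x}$ is periodic, and $\jap{k}=(1+|k|^2)^{1/2}$. The operator $D^\beta$ has symbol $|k|^\beta$ for $k\ne0$ and annihilates constants, and $\|g\|_{\dot H^\beta}=\|D^\beta g\|_{L^2}$. The Riesz kernel $K_s$ is the kernel of $D^{-2s}$. Given $\pi=e^{-V}/\int e^{-V}$ and a probability density $\bar\rho$, the flow is
\begin{equation}\label{eq:flow}
\partial_t\rho+\diver(\rho v)=0,\qquad v=-D^{-2s}(\nabla\rho+\rho\nabla V),\qquad\rho_0=\bar\rho .
\end{equation}
Throughout the paper we write
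\[
a=2s-2,\qquad\sigma=\rho-\pi,\qquad f=\rho/\pi,\qquad u=\pi^{-1}\diver(\pi v),
\]
so that $\nabla\rho+\rho\nabla V=\nabla\sigma+\sigma\nabla V=\pi\nabla f$. We also set $\cH(t)=\int\rho_t\log f_t$ and $I(t)=\|v_t\|_{\dot H^s}^2$.

Let $\gamma>d/2$, $\bar\rho\in H^\gamma$ and $V\in H^\gamma\cap H^1$; the condition $V\in H^1$ is automatic if $d\ge2$. An \emph{$H^\gamma$-solution} is a weakly continuous distributional solution in $L^\infty_{\rm loc}([0,T);H^\gamma)$. It is \emph{maximal} if $T=\infty$ or its $H^\gamma$-norm is unbounded. Maximal solutions exist, and they are unique if $\gamma\ge1$ (Lemma~\ref{lem:wp}). Denoting by $X_t$ the flow of $v$, every $H^\gamma$-solution satisfies
\begin{equation}\label{eq:basic}
\rho_t\circ X_t=\bar\rho\,\exp\Big(-\int_0^t(\diver v_\tau)\circ X_\tau\,d\tau\Big),\qquad\frac{d}{dt}\cH=-I .
\end{equation}

\subsection{Statement of the main results}
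We say that a maximal $H^{\gamma_0}$-solution \emph{converges at the Sobolev rates} if $T=\infty$, $\inf_{t,x}\rho_t(x)>0$, and for every $\gamma\ge\gamma_0$ such that $\bar\rho,V\in H^\gamma$ there is $C>0$ with
\begin{equation}\label{eq:rate}
\|\rho_t\|_{H^\gamma}\le C,\qquad\cH(t)\le\Big(\cH(0)^{-\frac{s-1}{\gamma}}+\frac tC\Big)^{-\frac{\gamma}{s-1}}\qquad\forall t\ge0 .
\end{equation}
Interpolation then gives $\|\rho_t-\pi\|_{H^\beta}^2\lesssim(1+t)^{-(\gamma-\beta)/(s-1)}$ for $0\le\beta\le\gamma$. For smooth data, the convergence is faster than any power of $t$ in every Sobolev norm.

\begin{thm}[Polynomial convergence for large data]\label{thm:global}
Let $\bar\rho\in H^{\gamma_0}(\T^d)$ be a strictly positive probability density. Assume one of the following:
\begin{itemize}
\item[(i)] $d=1$, $1<s\le2$, $\gamma_0=1$ and $V\in H^3$;
\item[(ii)] $d\ge2$, $\gamma_0>d/2$, $V\in H^{\gamma_0+1}$ and $1<s<s_0$, for a suitable $s_0=s_0(d,\gamma_0,\bar\rho,V)>1$.
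\end{itemize}
Then the maximal $H^{\gamma_0}$-solution of \eqref{eq:flow} converges at the Sobolev rates.
\end{thm}

Given $s>1$, we call $(\gamma,V)$ \emph{admissible} if $\gamma>d/2$, $V\in H^\gamma\cap H^1$, and one of the following holds:
\begin{itemize}
\item[(A1)] $\gamma>s-1$;
\item[(A2)] $1<\gamma\le s-1$, and either $d=1$ or $V\in H^{2s+1}$.
\end{itemize}
Admissibility is preserved when $\gamma$ increases, as long as $V\in H^\gamma$.

\begin{thm}[Local convergence without loss of derivatives]\label{thm:local}
Let $d\ge1$, $s>1$, $R\ge1$, and let $(\gamma_0,V)$ be admissible. There is $\delta=\delta(d,s,\gamma_0,V,R)>0$ such that, if $\|\bar\rho\|_{H^{\gamma_0}}\le R$ and $\cH(\bar\rho|\pi)\le\delta$, then every maximal $H^{\gamma_0}$-solution converges at the Sobolev rates. Under (A1), $\delta$ and the constant in \eqref{eq:rate} for $\gamma=\gamma_0$ depend only on $d,s,\gamma_0,R$ and $\|V\|_{H^{\max\{\gamma_0,1\}}}$.
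\end{thm}

The hypotheses of~\cite[Theorem~2.2]{CCCF} imply (A1). Note also that one smallness condition, at level $\gamma_0$, now gives the rates for all larger $\gamma$.

To state the lower bound, let $\reg(g)=\sup\{\gamma:g\in H^\gamma\}$, possibly infinite.

\begin{thm}[Exact decay exponent]\label{thm:exact}
In the setting of Theorem~\ref{thm:global} or Theorem~\ref{thm:local}, suppose that $\reg(\bar\rho)\ne\reg(V)$ and that $\gamma^*=\min\{\reg(\bar\rho),\reg(V)\}>\gamma_0$. Then
\begin{equation}\label{eq:exact}
\limsup_{t\to\infty}\frac{\log\cH(t)}{\log t}=-\frac{\gamma^*}{s-1}.
\end{equation}
Moreover, let $\phi$ be the less regular of $\log\bar\rho$ and $\log\pi$, and let $\omega(N)^2=\sum_{|k|>N}|\widehat\phi_k|^2$. If $\log\omega(N)/\log N$ converges as $N\to\infty$, then the upper limit in \eqref{eq:exact} is a limit.
\end{thm}

\begin{rmk}[The conjectured exponent]
Some condition relating $\bar\rho$ and $V$ is needed in Theorem~\ref{thm:exact}, as $\bar\rho=\pi$ shows. The experiments of~\cite{CCCF} use $\bar\rho=1$ and a Gaussian random potential. If its Fourier coefficients are independent (up to conjugate symmetry) with variance comparable to $|k|^{-2\gamma^*-d}$, then almost surely $\omega(N)\approx N^{-\gamma^*}$ for large $N$. Hence $\cH(t)=t^{-\gamma^*/(s-1)+o(1)}$ whenever one of the first two theorems applies. For $d=1$, $1<s\le2$ and $\gamma^*>3$, this holds whatever the amplitude of $V$.
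\end{rmk}

The next result shows that positivity is needed in Theorem~\ref{thm:global}. Taking data that depend on one coordinate gives the same obstruction in every dimension.

\begin{prop}[One zero slows down the flow]\label{prop:vacuum}
Let $d=1$, $s>1$, $V\in H^2$, and let $\bar\rho\in H^1$ vanish at some point. If $\theta>\max\{2,\frac1{2s-2}\}$, then no global $H^1$-solution satisfies $\cH(t)=O(t^{-\theta})$.
\end{prop}

\subsection{Link with gas dynamics and ideas of the proof}
From~\cite{KMD,CCCF} we take the following scheme. A bound on $\|\rho_t\|_{H^\gamma}$ gives a \L{}ojasiewicz inequality by interpolation. This yields \eqref{eq:rate} and makes the velocity integrable in time. The task is therefore to bound a Sobolev norm uniformly in time.

On the circle we do so, for large data, with the functional
\begin{equation}\label{eq:G}
\cG=\int_{\T}\frac{|\partial_x\log(\rho/\pi)|^2}{\rho}\,dx .
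\end{equation}
It is the Dirichlet energy of $\log(\rho/\pi)$ in the mass coordinate. For $\pi=1$ this quantity is classical in one-dimensional viscous gas dynamics, where it goes back to Kanel'~\cite{Kanel}. The weight $1/\rho$ cancels all transport terms, and for $V=0$ one finds
\[
\frac{d}{dt}\cG=2\int_\T\rho^{-1}D^{4-2s}\rho .
\]
For $1<s\le2$ the operator $-D^{4-2s}$ generates a symmetric jump process. Since $z\mapsto1/z$ is decreasing, the right-hand side is nonpositive. For general $V$ the corresponding jump kernel is guaranteed to be positive only near the diagonal. We show that the resulting error is at most $C(1+\cG)I$. This is enough because $\int_0^\infty I\,dt\le\cH(0)$.

To avoid losing derivatives on $V$, we estimate the dyadic blocks $\rho_j$ of $\rho$ itself. The target forces each block at the same rate at which the block is damped, so the forcing does not accumulate in time. Measuring the block by $\int\rho_j^2/\rho$ turns the damping into a constant-coefficient term.

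The lower bound uses the fact that transport is reversible. If the entropy decayed too fast, the velocity would be regular enough to transfer the smoothness of $\bar\rho$ to $\pi$, or that of $\pi$ to $\bar\rho$.

\section{Proof of the main results}\label{sec:proof}
Implicit constants may depend on $d$, on the exponents and on $V$.

\subsection{Basic estimates on the velocity field}
We use the standard product estimate
\begin{equation}\label{eq:product}
\|gh\|_{H^\beta}\lesssim\|g\|_{H^\kappa}\|h\|_{H^\beta}\qquad(\kappa>d/2,\ |\beta|\le\kappa),
\end{equation}
and the fact that composition with a smooth function preserves bounded subsets of $H^\kappa$; see~\cite[Chapter~2]{BCD}. Elementary bounds on $z\log z-z+1$ give, as in~\cite[Lemma~4.1]{CCCF},
\begin{equation}\label{eq:L2}
\int\frac{\sigma^2}{2\max\{\rho,\pi\}}\le\cH(\rho|\pi)\le\int\frac{\sigma^2}{\pi}.
\end{equation}
The next lemma is a variant of~\cite[Lemmas~4.2 and~A.1]{CCCF}. We interpolate norms of $v$ rather than of $\sigma$, which removes the requirement $V\in H^s$.

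\begin{lem}\label{lem:velocity}
Let $s\ge1$, $\kappa>d/2$, $V\in H^\kappa$ and $|\beta|\le\kappa$. Then, for $g\in H^{\beta+1}$,
\begin{equation}\label{eq:equiv}
\|D^{-2s}(\pi\nabla g)\|_{H^{\beta+2s}}\approx\|\nabla g\|_{H^\beta}.
\end{equation}
In particular, if $\gamma>d/2$, $V\in H^\gamma\cap H^1$ and $\rho\in H^\gamma$ is a probability density, then
\begin{equation}\label{eq:v}
\|v\|_{H^{\gamma+2s-1}}\lesssim\|\rho\|_{H^\gamma},\qquad\|v\|_{H^{2s-1}}\approx\|\sigma\|_{L^2}.
\end{equation}
If moreover $s>1$ and an $H^\gamma$-solution satisfies $\|\rho_\tau\|_{H^\gamma}\le M$ on $[0,t]$, then
\begin{equation}\label{eq:loj}
\cH(t)\le\Big(\cH(0)^{-\frac{s-1}{\gamma}}+cM^{-a/\gamma}t\Big)^{-\frac\gamma{s-1}}.
\end{equation}
\end{lem}
\begin{proof}
Let $m=\pi\nabla g$. By \eqref{eq:product}, $\|m\|_{H^\beta}\approx\|\nabla g\|_{H^\beta}$, while the left side of \eqref{eq:equiv} is comparable to $\|m-\widehat m_0\|_{H^\beta}$. Since $\langle m,\pi^{-1}\rangle=0$, we have $|\widehat m_0|\lesssim|\langle m-\widehat m_0,\pi^{-1}\rangle|\lesssim\|m-\widehat m_0\|_{H^\beta}$. This proves \eqref{eq:equiv}.

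For \eqref{eq:v}, take $g=f$ and $\beta=\gamma-1$ or $\beta=-1$. Here $\|\nabla f\|_{H^{-1}}\approx\min_c\|f-c\|_{L^2(\pi)}$, and the minimum is attained at $c=1$. Finally, \eqref{eq:L2}, \eqref{eq:v} and interpolation give
\[
\cH\lesssim\|v\|_{H^{2s-1}}^2\lesssim I^{\frac{\gamma}{\gamma+s-1}}M^{\frac{a}{\gamma+s-1}}.
\]
Thus $\frac d{dt}\cH\le-cM^{-a/\gamma}\cH^{1+(s-1)/\gamma}$, which integrates to \eqref{eq:loj}.
\end{proof}

\subsection{Control of the Sobolev norms}
The next two lemmas are proved in Appendix~\ref{app:regularity}. In the first, a Sobolev bound controls the time integral of the velocity. In the second, this integral controls the Sobolev norm.

\begin{lem}\label{lem:length}
Let $s>1$, let $(\gamma,V)$ be admissible, and let $d/2<r<\gamma$ and $M\ge1$. There are $\delta_1,\theta,C>0$ with the following property. If an $H^\gamma$-solution satisfies $\|\rho_t\|_{H^\gamma}\le M$ on $[t_0,t_1)$ and $\cH(t_0)\le\delta_1$, then
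\[
\int_{t_0}^{t_1}\|v_t\|_{H^{r+1}}\,dt\le C\,\cH(t_0)^\theta .
\]
Under (A1) one may take $\delta_1=\infty$. The constants are uniform for $s\in(1,3/2]$.
\end{lem}

\begin{lem}\label{lem:propagation}
Let $s>1$, $d/2<r<\gamma<r+1$ and $V\in H^\gamma\cap H^1$. If an $H^\gamma$-solution satisfies $\Lambda^{-1}\le\rho\le\Lambda$ on $[0,t]$, then
\[
\|\rho_t\|_{H^\gamma}\le C_0\|\bar\rho\|_{H^\gamma}\exp\Big(C_0\int_0^t\|v_\tau\|_{H^{r+1}}\,d\tau\Big).
\]
The constant $C_0$ depends only on $d,s,r,\gamma,\Lambda,\|V\|_{H^\gamma}$, and it is uniform for $s\in(1,3/2]$.
\end{lem}

Together they reduce all the rates to a single bound.

\begin{prop}\label{prop:bounded}
Let $s>1$ and let $(\gamma_0,V)$ be admissible. Suppose that a maximal $H^{\gamma_0}$-solution satisfies $\inf_{t,x}\rho>0$ and $\sup_t\|\rho_t\|_{H^{\gamma_0}}<\infty$. Then it converges at the Sobolev rates. Moreover, if $\bar\rho,V\in H^\gamma$ with $\gamma\ge\gamma_0$, then
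\begin{equation}\label{eq:finite}
\int_0^\infty\|v_t\|_{H^{r+1}}\,dt<\infty\qquad\forall r<\gamma .
\end{equation}
\end{prop}
\begin{proof}
By maximality, $T=\infty$. Suppose that $\gamma\ge\gamma_0$, $V\in H^\gamma$ and $\sup_t\|\rho_t\|_{H^\gamma}<\infty$. Then \eqref{eq:loj} gives \eqref{eq:rate}, and Lemma~\ref{lem:length}, applied from a large time $t_0$, gives \eqref{eq:finite}.

Now let $\bar\rho,V\in H^{\gamma'}$ with $\gamma<\gamma'\le\gamma+\frac12$. By Lemma~\ref{lem:wp}, $\rho$ is an $H^{\gamma'}$-solution. Choose $r$ with $\max\{\frac d2,\gamma-\frac12\}<r<\gamma$. Lemma~\ref{lem:propagation} and \eqref{eq:finite} bound $\rho_t$ in $H^{\gamma'}$ uniformly in time. Starting from $\gamma_0$, any exponent allowed by the data is reached in finitely many steps.
\end{proof}

\subsection{A Lyapunov functional on the circle}
In this subsection primes denote spatial derivatives, and $|z|$ is the distance from $z\in\T$ to $0$.

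\begin{prop}\label{prop:G}
Let $d=1$, $1<s\le2$ and $V\in H^3$. Let $\cG$ be as in \eqref{eq:G} and $\cZ=\int_\T(f-1)^2/f$. Along every positive $H^1$-solution, $\cG$ is locally Lipschitz and
\begin{equation}\label{eq:Gineq}
\frac d{dt}\cG+\cZ\le C(1+\cG)I\qquad\text{for a.e. }t,
\end{equation}
where $C$ depends only on $s$ and $V$.
\end{prop}
\begin{proof}
Write $w=\log f$ and $h=1/f$.

\smallskip\noindent\textbf{Step 1: (The derivative of $\cG$).}
Let $W_t=w_t\circ X_t$. By \eqref{eq:basic}, $W_t=w_0-\int_0^tu_\tau\circ X_\tau\,d\tau$ and $X_t'=\bar\rho/(\rho_t\circ X_t)$. By \eqref{eq:v}, $u=v'-V'v$ is locally bounded in $H^1$, so $W$ is locally Lipschitz with values in $H^1$. A change of variables gives $\cG=\int|W_t'|^2/\bar\rho$. Differentiating and changing variables back,
\[
\frac12\frac d{dt}\cG=-\int\frac{w'u'}{\rho}=\int\pi^{-1}h'u'=:Q .
\]
By Young's inequality, it suffices to prove that
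\begin{equation}\label{eq:static}
Q\le-\cZ+CB,\qquad B:=\sqrt{(1+\cG)\cZ I},
\end{equation}
for every positive $f\in H^1$ with $\int f\pi=1$. Both sides are continuous in $H^1$, so we may assume that $f$ is smooth.

\smallskip\noindent\textbf{Step 2: (Lower-order terms).}
The function $f$ equals $1$ somewhere, and $\int|(f^{-1/2})'|^2\le\frac14\|\pi\|_{L^\infty}\cG$. Hence $\|h\|_{L^\infty}\lesssim1+\cG$ and $\|h-1\|_{L^2}^2\le\|h\|_{L^\infty}\cZ\lesssim(1+\cG)\cZ$. Therefore
\begin{equation}\label{eq:harmless}
\|g\|_{L^2}\lesssim I^{1/2}\quad\Longrightarrow\quad\Big|\int(h-1)g\Big|\lesssim B .
\end{equation}
Moreover, $f-1=(f-\widehat f_0)-\int(f-\widehat f_0)\pi$. Using \eqref{eq:equiv} with $\beta=-2$, and $2s-2\le s$, we get
\begin{equation}\label{eq:weak}
\|f-1\|_{H^{-1}}\lesssim\|f'\|_{H^{-2}}\lesssim\|v\|_{H^{2s-2}}\lesssim I^{1/2}.
\end{equation}
With $S=V''+\frac12(V')^2\in H^1$, a direct computation gives
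\[
(\pi^{-1}u')'=\pi^{-1}(u''+V'u')=\pi^{-1}(v'''-2Sv'-S'v).
\]
We have $\|2Sv'+S'v\|_{L^2}\lesssim\|v\|_{H^1}\lesssim I^{1/2}$. Also $v'''=\cA f$, where $\cA g:=\partial_xD^{-a}(\pi g')$. Integrating by parts and using \eqref{eq:harmless},
\[
Q\le Q_0+CB,\qquad Q_0:=\int\pi^{-1}(1-h)\,\cA f .
\]

\smallskip\noindent\textbf{Step 3: (The case $s=2$).}
Here $\cA f=-\sigma+\partial_xD^{-2}(\sigma V')$. The first term contributes exactly $-\cZ$ to $Q_0$. The second has $L^2$-norm at most $CI^{1/2}$, by \eqref{eq:product} and \eqref{eq:weak}. Thus \eqref{eq:harmless} gives \eqref{eq:static}.

\smallskip\noindent\textbf{Step 4: (The jump kernel for $s<2$).}
Let $b=4-2s\in(0,2)$. For $g\in C^2(\T)$ one has~\cite{RS}
\[
-D^bg(x)=\mathrm{p.v.}\!\int_\T J(x-y)\big(g(y)-g(x)\big)\,dy,
\]
where $J$ is the periodization of $c_b|z|^{-1-b}$ and $c_b>0$. Let $K=K_{s-1}$ be the kernel of $D^{-a}$. Since $\partial_x^2D^{-a}=-D^b$, we have $K''=J$ away from the origin. Since $K$ is even, $K'(1/2)=0$. Hence
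\begin{equation}\label{eq:K}
K''(z)\approx|z|^{-1-b},\qquad|K'(z)|\lesssim|z|^{-b}\qquad(z\ne0).
\end{equation}
Now $\cA g=-D^b(\pi g)+K*(\pi V'g)'$. If $g$ is smooth and $g(x)=g'(x)=0$, we can integrate by parts in the last term, and we obtain the absolutely convergent integral
\[
\pi^{-1}(x)\cA g(x)=\int_\T\Gamma(x,y)g(y)\,dy,\qquad\Gamma(x,y)=\frac{\pi(y)}{\pi(x)}\big(K''(x-y)+V'(y)K'(x-y)\big).
\]
By \eqref{eq:K}, there are $c_1,C_1>0$ such that
\begin{equation}\label{eq:Gamma}
\Gamma(x,y)\ge c_1|x-y|^{-1-b}-C_1 .
\end{equation}
We now argue as in the pointwise inequality of C\'ordoba and C\'ordoba~\cite{CC}. Let $\Psi(z)=z-1-\log z\ge0$, and apply the integral formula to
\[
g(y)=\Psi\Big(\frac{f(y)}{f(x)}\Big)=\Psi(f(y))-\Psi(f(x))-(1-h(x))\big(f(y)-f(x)\big).
\]
Since $\cA1=0$, integrating in $x$ gives
\begin{equation}\label{eq:Q0}
Q_0=\int\zeta\,\Psi(f)-\iint\Gamma(x,y)\,\Psi\Big(\frac{f(y)}{f(x)}\Big)\,dx\,dy,\qquad\zeta=\big(\pi D^{-a}(\pi^{-1})'\big)' .
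\end{equation}
As $V\in H^3$, we have $\zeta\in H^1\subset L^\infty$. Also $\Psi(f)\le\Psi(f)+\Psi(1/f)=(f-1)^2/f$. So the first integral is at most $C_2\cZ$, with $C_2=\|\zeta\|_{L^\infty}$.

\smallskip\noindent\textbf{Step 5: (Absorbing the negative part of the kernel).}
Let $\eta$ be a smooth even probability density on $\T$. The logarithms cancel by symmetry in the following integral:
\begin{equation}\label{eq:eta}
\iint\eta(x-y)\,\Psi\Big(\frac{f(y)}{f(x)}\Big)\,dx\,dy=\int h\,(\eta*f)-1=\cZ+\int(h-1)\,\eta*(f-1).
\end{equation}
By \eqref{eq:harmless} and \eqref{eq:weak}, the last integral is at most $C_\eta B$ in absolute value. Choose $\eta$ supported in $\{|z|\le\eps\}$ with $\eta\le1/\eps$. Because $b>0$, for $\eps$ small depending only on $s$ and $V$, \eqref{eq:Gamma} gives
\[
\Gamma(x,y)\ge(C_1+C_2+1)\,\eta(x-y)-C_1 .
\]
Insert this in \eqref{eq:Q0}, and use \eqref{eq:eta} both for this $\eta$ and for the constant density $1$. We obtain
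\[
Q_0\le C_2\cZ-(C_1+C_2+1)\cZ+C_1\cZ+CB=-\cZ+CB,
\]
which proves \eqref{eq:static}.
\end{proof}

\subsection{Proof of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:global}(i)]
By \eqref{eq:Gineq}, Gr\"onwall's lemma and $\int_0^TI\le\cH(0)$,
\begin{equation}\label{eq:Gbound}
1+\cG(t)+\int_0^t\cZ\,d\tau\le(1+\cG(0))\,e^{C\cH(0)}\qquad\forall t<T .
\end{equation}
The function $w=\log f$ vanishes somewhere and $\int\rho=1$, so $\|w\|_{L^\infty}\le\int|w'|\le\cG^{1/2}$. Moreover $\|w'\|_{L^2}^2\le\|\rho\|_{L^\infty}\cG$. Thus $\rho_t$ is bounded in $H^1$ and bounded away from zero, uniformly in time. In particular $T=\infty$, and \eqref{eq:loj} gives \eqref{eq:rate} for $\gamma=1$. If $s<2$, then $(1,V)$ is admissible and Proposition~\ref{prop:bounded} concludes the proof.

Let $s=2$. Now $(\gamma,V)$ is admissible for every $\gamma\in(1,2)$. By Proposition~\ref{prop:bounded}, it suffices to show that $\sup_t\|\rho_t\|_{H^\gamma}<\infty$ whenever $\bar\rho\in H^\gamma$ for such a $\gamma$. Since $\rho$ is bounded, \eqref{eq:L2} gives $\cH\lesssim\cZ$. By \eqref{eq:Gbound},
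\[
\int_0^\infty(1+t)I\,dt\le\cH(0)+\int_0^\infty\cH\,dt<\infty,\qquad\text{hence}\qquad\int_0^tI^{1/2}\,d\tau\lesssim\sqrt{\log(1+t)} .
\]
As $\|v\|_{H^2}\approx I^{1/2}$, Lemmas~\ref{lem:wp} and~\ref{lem:propagation} with $r=1$ give $\|\rho_t\|_{H^\gamma}\le C_\eps(1+t)^\eps$ for every $\eps>0$. Then \eqref{eq:loj} gives $\cH(t)\lesssim t^{2\eps-\gamma}$ for $t\ge1$, and so
\[
\int_t^{2t}I^{1/2}\,d\tau\le\sqrt{t\,\cH(t)}\lesssim t^{\eps-(\gamma-1)/2}.
\]
For $\eps<(\gamma-1)/2$ this is summable over dyadic $t$. A second application of Lemma~\ref{lem:propagation} gives the uniform bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}(ii)]
Fix $r$ with $\max\{d/2,\gamma_0-1\}<r<\gamma_0$. For $s\in[1,3/2]$, let $\rho^s$ be the maximal solution, $v^s$ its velocity, and $\ell_s(t)=\int_0^t\|v^s_\tau\|_{H^{r+1}}d\tau$. By Lemma~\ref{lem:coulomb}, $\rho^1$ is global, its entropy tends to zero, and $\ell:=\ell_1(\infty)<\infty$.

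As long as $\ell_s(t)\le\ell+1$, formula \eqref{eq:basic} and Lemma~\ref{lem:propagation} give
\begin{equation}\label{eq:uniform}
\Lambda^{-1}\le\rho^s_t\le\Lambda,\qquad\|\rho_t^s\|_{H^{\gamma_0}}\le M,
\end{equation}
with $\Lambda,M$ independent of $t$ and $s\in(1,3/2]$. If $\ell_s$ never reaches $\ell+1$, Proposition~\ref{prop:bounded} applies. Suppose then, for a contradiction, that $\ell_{s_n}(\tau_n)=\ell+1$ for some $s_n\downarrow1$ and some times $\tau_n$.

Fix $t_0>0$ and let $t_n=\min\{\tau_n,t_0\}$. The curves $t\mapsto\rho^{s_n}_{\min\{t,t_n\}}$ are bounded in $H^{\gamma_0}$ and, by \eqref{eq:flow}, uniformly Lipschitz in $H^{\gamma_0-1}$. Along a subsequence they converge in $C([0,t_0];H^r)$, and $t_n\to t_*$. The corresponding velocities converge in $C([0,t_0];H^{r+1})$, because the contractions $D^{2-2s_n}$ converge strongly to the identity on mean-zero functions. By uniqueness, the limit curve is $\rho^1$ on $[0,t_*]$. Hence $\ell_{s_n}(t_n)\to\ell_1(t_*)\le\ell$, which forces $t_n=t_0<\tau_n$ for large $n$. Lemma~\ref{lem:length} and \eqref{eq:uniform} now give
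\[
1\le\liminf_{n}\int_{t_0}^{\tau_n}\|v^{s_n}_t\|_{H^{r+1}}\,dt\le C\lim_n\cH(\rho^{s_n}_{t_0}|\pi)^\theta=C\,\cH(\rho^1_{t_0}|\pi)^\theta .
\]
The constants do not depend on $t_0$, so this is impossible for $t_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix $r$ with $\max\{d/2,\gamma_0-1\}<r<\gamma_0$, and $\Lambda$ with $4/\Lambda\le\pi\le\Lambda/4$. Let $C_0$ be given by Lemma~\ref{lem:propagation}, enlarged so that $\|\diver v\|_{L^\infty}\le C_0\|v\|_{H^{r+1}}$. By \eqref{eq:L2} and interpolation, $\pi/2\le\bar\rho\le2\pi$ if $\delta$ is small. Set
\[
\tau=\sup\Big\{t<T:\ C_0\int_0^t\|v\|_{H^{r+1}}\le\log2\Big\}.
\]
On $[0,\tau)$, \eqref{eq:basic} gives $\Lambda^{-1}\le\rho\le\Lambda$, and Lemma~\ref{lem:propagation} gives $\|\rho_t\|_{H^{\gamma_0}}\le2C_0R$. For small $\delta$, Lemma~\ref{lem:length} then yields $C_0\int_0^\tau\|v\|_{H^{r+1}}\le C\delta^\theta<\log2$. Therefore $\tau=T$, and Proposition~\ref{prop:bounded} applies. Under (A1), the constants involve $V$ only through \eqref{eq:product}, composition and Lemma~\ref{lem:propagation}, which gives the stated dependence.
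\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The inequality ``$\le$'' in \eqref{eq:exact} follows from \eqref{eq:rate} as $\gamma\uparrow\gamma^*$. For the converse, fix $\lambda\in(0,1)$ and $\beta$ such that
\[
\gamma^*<\beta<\gamma^*+\min\{a,1\},\qquad\beta<\max\{\reg(\bar\rho),\reg(V)\}.
\]
Then choose $r\in(\gamma_0,\gamma^*)$ so close to $\gamma^*$ that
\[
\beta-r<\min\{a,1\},\qquad\mu:=(1-\lambda)\beta+\lambda r>\gamma^* .
\]
In all our settings, $(\gamma,V)$ is admissible for $\gamma_0<\gamma<\gamma^*$. By \eqref{eq:finite} and \eqref{eq:v}, $v$ belongs to $L^1(0,\infty;H^{r+1})\cap L^\infty(0,\infty;H^{r+1+a})$. Interpolation and H\"older's inequality give
\begin{equation}\label{eq:growth}
\int_0^t\|v_\tau\|_{H^{\beta+1}}\,d\tau\lesssim t^{(\beta-r)/a}.
\end{equation}

We claim that for every $t\ge1$ there is $\phi^t\in H^\beta$ with
\begin{equation}\label{eq:approx}
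\|\phi-\phi^t\|_{L^2}\lesssim\cH(t)^{1/2},\qquad\|\phi^t\|_{H^\beta}\lesssim t^{(\beta-r)/a}.
\end{equation}
Indeed, $\log\rho$ solves the linear equation $\partial_\tau z+v\cdot\nabla z=-\diver v$, and the pointwise bounds on $\rho$ give $\|\log\rho_t-\log\pi\|_{L^2}\lesssim\cH(t)^{1/2}$. If $\phi=\log\pi$, then $\log\bar\rho\in H^\beta$. We take $\phi^t=\log\rho_t$, and use \eqref{eq:growth} and the transport estimate \eqref{eq:transport}. If $\phi=\log\bar\rho$, then $\log\pi\in H^\beta$. We solve the same linear equation backward from $z_t=\log\pi$ and take $\phi^t=z_0$. Estimate \eqref{eq:transport}, applied to $z$ in $H^\beta$ and to $z-\log\rho$ in $L^2$, gives \eqref{eq:approx}.

Now take $t=N^{a\lambda}$. From \eqref{eq:approx},
\begin{equation}\label{eq:lower}
\omega(N)\le\|\phi-\phi^t\|_{L^2}+N^{-\beta}\|\phi^t\|_{H^\beta}\lesssim\cH(N^{a\lambda})^{1/2}+N^{-\mu}.
\end{equation}
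Since $\reg(\phi)=\gamma^*$, we have $\limsup_N\log\omega(N)/\log N=-\gamma^*$. Along a sequence attaining this upper limit, $N^{-\mu}=o(\omega(N))$. Hence
\[
\limsup_{t\to\infty}\frac{\log\cH(t)}{\log t}\ge-\frac{2\gamma^*}{a\lambda}=-\frac{\gamma^*}{\lambda(s-1)}.
\]
If $\log\omega(N)/\log N$ converges, \eqref{eq:lower} gives the same bound for the lower limit. Letting $\lambda\uparrow1$ completes the proof.
\end{proof}

\section{Conclusion and limitations}\label{sec:conclusion}
The polynomial rates of~\cite{CCCF} hold far from equilibrium on the circle for $1<s\le2$. Near equilibrium, they hold in every dimension with the same number of derivatives on the target as on the initial density. Their exponent is exact when the two regularities differ. The following questions are not settled here.
\begin{itemize}
\item \textbf{Large data at a fixed order.} We do not prove global rates for $d=1$ and $s>2$, or for $d\ge2$ and a fixed $s$. The threshold $s_0$ in Theorem~\ref{thm:global}(ii) comes from a compactness argument and is not explicit. The cancellation of transport terms in $\cG$ is specific to dimension one, and the sign argument requires $s\le2$.
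\item \textbf{Rougher data.} Theorem~\ref{thm:global}(i) needs $V\in H^3$, which is more than the local theory requires. Potentials outside $H^1$ are not treated, and we do not determine the exact rate for densities with zeros.
\item \textbf{Equal regularities.} When $\reg(\bar\rho)=\reg(V)$, we prove only the upper bound in \eqref{eq:exact}.
\end{itemize}

\appendix
\section{Auxiliary estimates}\label{app:aux}
Let $\Delta_j$, $j\ge0$, be Littlewood--Paley projections with symbols $\varphi(2^{-j}k)$. Here $\varphi\ge0$ is smooth, radial, supported in $\{1/2\le|k|\le2\}$, and $\sum_j\varphi(2^{-j}k)=1$ for $|k|\ge1$. Then $\|g\|_{\dot H^\gamma}^2\approx\sum_j4^{j\gamma}\|\Delta_jg\|_{L^2}^2$. The following estimates are of a standard type; compare~\cite[Lemma~2.100 and Theorem~3.14]{BCD}.

\begin{lem}\label{lem:comm}
Let $r>d/2$ and $0<\gamma\le r+1$. For every vector field $v\in H^{r+1}$ and every $g\in H^\gamma$,
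\begin{equation}\label{eq:comm}
\sum_j4^{j\gamma}\Big(\|[\Delta_j,v]\cdot\nabla g\|_{L^2}^2+\|[\Delta_j,g]\diver v\|_{L^2}^2\Big)\lesssim\|v\|_{H^{r+1}}^2\|g\|_{H^\gamma}^2 .
\end{equation}
Consequently, for $0\le\beta\le r+1$, the solution of $\partial_tz+v\cdot\nabla z=F$ satisfies
\begin{equation}\label{eq:transport}
\|z_t\|_{H^\beta}\le C\Big(\|z_0\|_{H^\beta}+\int_0^t\|F\|_{H^\beta}\Big)\exp\Big(C\int_0^t\|v\|_{H^{r+1}}\Big),
\end{equation}
and the same holds with $z_0$ and $z_t$ exchanged.
\end{lem}
\begin{proof}
The $\ell^2$-valued symbol $\Phi(k)=(2^{j\gamma}\varphi(2^{-j}k))_j$ satisfies $|\Phi(k)|\lesssim\jap k^\gamma$ and $|\nabla\Phi(k)|\lesssim\jap k^{\gamma-1}$. Hence
\[
|\Phi(k)-\Phi(l)|\lesssim|k-l|\,(\jap k+\jap l)^{\gamma-1},
\]
by the mean value theorem if $|k-l|\le\frac12\max\{\jap k,\jap l\}$, and by the triangle inequality otherwise. Let $n$ and $l$ be the frequencies of $v$ and $g$. The two weighted commutators have bilinear symbols $i(\Phi(n+l)-\Phi(l))\,l$ and $i(\Phi(n+l)-\Phi(n))\,n$. Since $\gamma\le r+1$, both are bounded by a multiple of
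\[
\jap n\jap l(\jap n+\jap l)^{\gamma-1}\lesssim\jap n^{r+1}\jap l^\gamma\big(\jap n^{-r}+\jap l^{-r}\big).
\]
As $\jap\cdot^{-r}$ is square summable, Plancherel's theorem and Young's convolution inequality give \eqref{eq:comm}.

For $\beta=0$, \eqref{eq:transport} is the usual $L^2$ estimate. For $\beta>0$ and smooth data, apply that estimate to $(\partial_t+v\cdot\nabla)\Delta_jz=\Delta_jF-[\Delta_j,v]\cdot\nabla z$, sum using \eqref{eq:comm}, and use Gr\"onwall's lemma. The general case follows by approximation, since solutions are unique for $v\in L^1_tC^1_x$. Time reversal gives the last assertion.
\end{proof}

\begin{lem}\label{lem:wp}
Let $s\ge1$, $\gamma>d/2$, $V\in H^\gamma\cap H^1$ and $\bar\rho\in H^\gamma$. A maximal $H^\gamma$-solution exists, and it is unique if $\gamma\ge1$. Every $H^\gamma$-solution satisfies \eqref{eq:basic}. If $s>1$, $\bar\rho>0$ and $\bar\rho,V\in H^{\gamma'}$ with $\gamma'>\gamma$, then it is also an $H^{\gamma'}$-solution on the same time interval.
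\end{lem}
\begin{proof}
Given a curve of probability densities, compute its velocity and solve the linear continuity equation from $\bar\rho$. By \eqref{eq:v} and \eqref{eq:transport} with $F=-z\diver v$, this map preserves a convex set
\[
\{\rho:\ \|\rho_t\|_{H^\gamma}\le R_1,\ \|\partial_t\rho_t\|_{H^{\gamma-1}}\le R_2\ \text{on }[0,T_0]\},
\]
where $R_1,R_2,T_0$ depend on $\bar\rho$ only through a bound on $\|\bar\rho\|_{H^\gamma}$. This set is compact in $C([0,T_0];L^2)$, and the map is continuous by uniqueness for the linear equation. Schauder's theorem gives a solution, which can be continued while its norm stays bounded.

If $\gamma\ge1$, the difference $z=\rho-\tilde\rho$ of two solutions satisfies
\[
\partial_tz+v\cdot\nabla z=-z\diver v-\diver\big(\tilde\rho(v-\tilde v)\big).
\]
By \eqref{eq:equiv} with $\beta=\gamma-2$, $\|v-\tilde v\|_{H^\gamma}\lesssim\|z\|_{H^{\gamma-1}}$. So \eqref{eq:transport} in $H^{\gamma-1}$ and Gr\"onwall's lemma give $z=0$.

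The first formula in \eqref{eq:basic} holds because $v\in L^\infty_{\rm loc}C^1_x$. It implies $\frac d{dt}\int\rho\log\rho=-\int\rho\diver v$. Adding $\frac d{dt}\int V\rho=\int\rho\,v\cdot\nabla V$ gives the second.

For the last assertion, $v\in L^\infty_{\rm loc}H^{\gamma+a+1}$ by \eqref{eq:v}. Estimate \eqref{eq:transport} for $z=\log\rho$ and $F=-\diver v$ gives $\rho\in L^\infty_{\rm loc}H^{\min\{\gamma',\gamma+a\}}$, and we iterate.
\end{proof}

\section{Proof of the regularity estimates}\label{app:regularity}
\begin{proof}[Proof of Lemma~\ref{lem:length}]
Increasing $r$ if necessary, we may assume that $r\ge s-1$ under (A1) and $r\ge1$ under (A2). No increase is needed when $s\le3/2$. Set $(\cE,p)=(\cH,s)$ under (A1), and $(\cE,p)=(I,1)$ under (A2). We claim that on $[t_0,t_1)$
\begin{equation}\label{eq:pair}
\cE\lesssim\cH,\qquad\cE\lesssim\|v\|_{H^{p+s-1}}^2,\qquad\frac d{dt}\cE\le-c\|v\|_{H^p}^2 .
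\end{equation}
All of this follows from \eqref{eq:basic}, \eqref{eq:L2} and \eqref{eq:v}, except the last inequality under (A2). We prove it in the first two steps.

\smallskip\noindent\textbf{Step 1: (An elliptic estimate under (A2)).}
We show that
\begin{equation}\label{eq:elliptic}
\|v\|_{H^1}\lesssim\|u\|_{L^2}.
\end{equation}
If $d=1$, the mean-zero function $v$ vanishes somewhere, so $\|\pi v\|_{H^1}\lesssim\|(\pi v)'\|_{L^2}$, and \eqref{eq:elliptic} follows.

If $d\ge2$, then $V\in H^{2s+1}$ and $2s>d/2$. By \eqref{eq:equiv}, the space $\mathcal X=\{-D^{-2s}(\pi\nabla g):g\in H^{2-2s}\}$ is closed in $H^1$. Its elements satisfy $\diver v=u+v\cdot\nabla V$ and $\curl v=-D^{-2s}(\nabla\pi\wedge\nabla g)$. With \eqref{eq:product} and \eqref{eq:equiv}, these identities give
\begin{equation}\label{eq:divcurl}
\|v\|_{H^{\beta+1}}\lesssim\|u\|_{H^\beta}+\|v\|_{H^\beta}\qquad(v\in\mathcal X,\ 0\le\beta\le2s),
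\end{equation}
whenever the right side is finite. If $u=0$, iterating \eqref{eq:divcurl} shows that $v\in H^{2s}$ and $g\in H^1$. Then $\|v\|_{\dot H^s}^2=\int g\diver(\pi v)=0$, so $v=0$. If \eqref{eq:elliptic} failed on $\mathcal X$, there would be $v_n\in\mathcal X$ with $\|v_n\|_{H^1}=1$ and $u_n\to0$ in $L^2$. Every weak limit of $v_n$ is then zero, so $v_n\to0$ in $L^2$. This contradicts \eqref{eq:divcurl} with $\beta=0$.

\smallskip\noindent\textbf{Step 2: (Dissipation of $I$ under (A2)).}
Since $\gamma>1$, we have $\partial_t\rho\in L^\infty_{\rm loc}L^2$. Thus $I$ is locally Lipschitz, and
\[
\frac12\frac d{dt}I=-\langle\pi\nabla\partial_tf,v\rangle=\int u\,\partial_t\rho=-\int\pi u^2-\int u\diver(\sigma v).
\]
By \eqref{eq:product} and \eqref{eq:elliptic}, the last integral is at most $C\|\sigma\|_{H^r}\|u\|_{L^2}^2$ in absolute value. By \eqref{eq:L2} and interpolation, $\|\sigma_t\|_{H^r}$ is uniformly small on $[t_0,t_1)$ if $\delta_1$ is small. Using \eqref{eq:elliptic} once more, we obtain \eqref{eq:pair}.

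\smallskip\noindent\textbf{Step 3: (Integration in time).}
This step follows~\cite[Lemma~4.4]{CCCF}. Let $n=\gamma+2s-1-p$ and $y=\|v\|_{H^p}^{1/n}$. By \eqref{eq:v} and interpolation, $\|v\|_{H^{\gamma+2s-1-\beta}}\lesssim y^\beta$ for $0\le\beta\le n$. In particular $\cE\lesssim y^{2(\gamma+s-p)}$. Set $\theta=\frac{\gamma-r}{2(\gamma+s-p)}\in(0,1)$. Since $r+1\ge p$, wherever $\cE>0$ we have
\[
\|v\|_{H^{r+1}}\lesssim y^{\gamma+2s-2-r}=y^{2n}\,y^{-2(\gamma+s-p)(1-\theta)}\lesssim-\cE^{\theta-1}\frac{d\cE}{dt}.
\]
Where $\cE=0$ we have $v=0$. Integrating gives the bound $C\cE(t_0)^\theta\lesssim\cH(t_0)^\theta$. For $s\le3/2$ we are in case (A1), $\theta=(\gamma-r)/(2\gamma)$, and all the constants used are uniform in $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:propagation}]
Write $L=\|v\|_{H^{r+1}}$ and $g_j=\Delta_jg$. From \eqref{eq:flow},
\[
\diver v=D^{-a}(\rho-F),\qquad F:=D^{-2}\diver(\rho\nabla V).
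\]

\smallskip\noindent\textbf{Step 1: (Damping of each block).}
Applying $\Delta_j$ to the equation gives
\[
(\partial_t+v\cdot\nabla)\rho_j=-\rho\,D^{-a}(\rho_j-F_j)-\mathcal R_j,\qquad\mathcal R_j:=[\Delta_j,v]\cdot\nabla\rho+[\Delta_j,\rho]\diver v .
\]
Let $E_j^2=\int\rho_j^2/\rho=\int\big((\rho_j/\rho)\circ X_t\big)^2\bar\rho$, so that $E_j\approx\|\rho_j\|_{L^2}$. Differentiating with the help of \eqref{eq:basic},
\[
\frac12\frac d{dt}E_j^2=-\int\rho_jD^{-a}(\rho_j-F_j)-\int\frac{\rho_j\mathcal R_j}{\rho}+\int\frac{\rho_j^2}{\rho}\diver v .
\]
Hence $\frac d{dt}E_j\le2^{-ja}(C\|F_j\|_{L^2}-cE_j)+C\|\mathcal R_j\|_{L^2}+CL\|\rho_j\|_{L^2}$. The forcing and the damping carry the same factor $2^{-ja}$, so integration gives
\begin{equation}\label{eq:block}
E_j(t)\le E_j(0)+C\sup_{[0,t]}\|F_j\|_{L^2}+C\int_0^t\big(\|\mathcal R_j\|_{L^2}+L\|\rho_j\|_{L^2}\big)\,d\tau .
\end{equation}

\smallskip\noindent\textbf{Step 2: (The forcing).}
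As in the Chemin--Lerner norms~\cite[Chapter~2]{BCD}, the supremum in time is taken before the sum over $j$. We therefore need a square-summable bound that does not depend on time. Since $|\gamma-1|<r$, we can fix $\eps>0$ with $|\gamma-1\pm\eps|\le r$. By \eqref{eq:product} with $\kappa=r$ and $\beta=\gamma-1\pm\eps$,
\[
2^{j(\gamma-1)}\|\Delta_j(\rho\nabla V_i)\|_{L^2}\lesssim2^{-\eps|i-j|}\,2^{i\gamma}\|V_i\|_{L^2}\|\rho\|_{H^r}.
\]
Summing over $i$ gives $2^{j\gamma}\|F_j\|_{L^2}\le c_j\|\rho\|_{H^r}$, where $(c_j)$ is independent of $\rho$ and $\|(c_j)\|_{\ell^2}\lesssim\|V\|_{H^\gamma}$.

\smallskip\noindent\textbf{Step 3: (Summation).}
Let $M(t)=\sup_{[0,t]}\|\rho\|_{H^\gamma}$. Multiply \eqref{eq:block} by $2^{j\gamma}$ and take the $\ell^2$-norm. Minkowski's inequality, \eqref{eq:comm} and Step~2 give
\[
M(t)\le C\|\bar\rho\|_{H^\gamma}+C\sup_{[0,t]}\|\rho\|_{H^r}+C\int_0^tL(\tau)M(\tau)\,d\tau .
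\]
Since $r<\gamma$ and $\|\rho\|_{L^2}\le\Lambda$, the middle term is at most $\frac12M(t)+C$. As $\|\bar\rho\|_{H^\gamma}\ge1$, Gr\"onwall's lemma concludes the proof. The exponent $s$ enters only through the comparison of $|k|^{-a}$ with $2^{-ja}$ on a dyadic shell, which is uniform for bounded $s$.
\end{proof}

\section{The Coulomb endpoint}\label{app:coulomb}
\begin{lem}\label{lem:coulomb}
Let $s=1$, $d\ge2$, $\gamma>d/2$, $V\in H^{\gamma+1}$, and let $\bar\rho\in H^\gamma$ be strictly positive. The maximal $H^\gamma$-solution is global, $\cH(t)\to0$, and $\int_0^\infty\|v_t\|_{H^{r+1}}dt<\infty$ for every $r<\gamma$.
\end{lem}
\begin{proof}
We use two results of~\cite{CCCF}, both valid under the present hypotheses. By~\cite[Theorem~2.5 and Lemma~D.1]{CCCF}, $\rho_t$ is bounded in $L^\infty$ uniformly in time and $\cH(t)\le\cH(0)e^{-ct}$. By~\cite[Lemma~4.3]{CCCF} with $s=1$,
\begin{equation}\label{eq:cited}
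\frac d{dt}\|\sigma\|_{\dot H^\gamma}^2\le CL_1\|\sigma\|_{\dot H^\gamma}^2-2(\min\pi)\|\sigma\|_{\dot H^\gamma}^2+C\|\sigma\|_{\dot H^{\gamma-1}}\|\sigma\|_{\dot H^\gamma},
\end{equation}
where $L_1=\|\nabla^2D^{-2}\sigma\|_{L^\infty}+\|\nabla D^{-2}(\sigma\nabla V)\|_{L^\infty}$. Below, $c>0$ may change from line to line.

The first result and \eqref{eq:L2} give $\|\sigma_t\|_{L^{2d}}\lesssim e^{-ct}$. Along characteristics, $w=\log f$ satisfies
\[
(\partial_t+v\cdot\nabla)w=-\pi(e^w-1)+\mathcal R,\qquad\mathcal R=D^{-2}\diver(\sigma\nabla V)+v\cdot\nabla V .
\]
Since $\nabla V$ is bounded, $\|\mathcal R\|_{L^\infty}\lesssim\|\sigma\|_{L^{2d}}\lesssim e^{-ct}$. The term $-\pi(e^w-1)$ has the sign opposite to $w$, so $w$ is uniformly bounded. It follows that $\frac d{dt}|w|\le-c|w|+Ce^{-ct}$ along characteristics, and therefore $\|\sigma_t\|_{L^\infty}\lesssim e^{-ct}$.

We finish with the logarithmic argument of Beale, Kato and Majda~\cite{BKM}. Splitting frequencies at $2^m$ gives, for every integer $m\ge1$,
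\[
L_1\lesssim m\|\sigma\|_{L^\infty}+2^{-m(\gamma-d/2)}\|\sigma\|_{\dot H^\gamma}.
\]
Let $y=e+\|\sigma\|_{\dot H^\gamma}^2$, and take $m=\lceil A(t+\log y)\rceil$ with $A$ large. Then $L_1\lesssim e^{-ct}\log y$. In \eqref{eq:cited}, the last two terms together are at most $C\|\sigma\|_{L^2}^2$, by interpolation. Hence $\frac d{dt}y\lesssim e^{-ct}y\log y$, so $y$ is bounded and the solution is global. By \eqref{eq:v} and interpolation, $\|v_t\|_{H^{r+1}}$ decays exponentially for $r<\gamma$.
\end{proof}

\section{Initial densities with a zero}\label{app:vacuum}
\begin{proof}[Proof of Proposition~\ref{prop:vacuum}]
Suppose that $\cH(t)=O(t^{-\theta})$. Fix $p$ with $\max\{2,1/a\}<p<\theta$, and let $q$ be its conjugate exponent. The kernel $K=K_{s-1}$ is bounded below and belongs to $L^q$. Indeed, for $s>3/2$ it is bounded. For $s\le3/2$, \eqref{eq:K} and $K'(1/2)=0$ show that it is minimal at $1/2$, with a singularity of order at most $|z|^{a-1}$ (logarithmic if $a=1$). Moreover $K_s'$ is bounded, because its Fourier series converges absolutely.

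Write $\sigma=\sigma_+-\sigma_-$. Since $0\le\sigma_-\le\pi$ and $\int\sigma=0$, \eqref{eq:L2} gives $\|\sigma\|_{L^1}\le2\|\sigma_-\|_{L^p}\lesssim\cH^{1/p}$. Therefore
\[
\partial_xv=K*\sigma_+-K*\sigma_--K_s'*(\sigma V')\ge-C\,\cH^{1/p}.
\]
The right side is integrable in time, so $\partial_xX_t\ge c_0>0$ for all $t$. Let $U$ be an open interval on which $\bar\rho\le\frac12c_0\min\pi$. Then $X_t(U)$ has length at least $c_0|U|$, and by \eqref{eq:basic} we have $\rho_t\le\frac12\min\pi$ on it. By \eqref{eq:L2}, $\cH(t)$ stays bounded away from zero, a contradiction.
\end{proof}

\end{document}
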